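# A square-root limit on the gain from symmetry in cover-based bounds on probability of overfitting

Claude

*Autonomous unpublished manuscript*

Exact formulas for the probability of overfitting are known for a number of special sets of classifiers [2], and many of them come from symmetry [3, 4]. Frey and Tolstikhin [1] used such formulas to treat an arbitrary set. They split it into clusters and enlarge each cluster to a set whose probability of overfitting is a short sum over the orbits of its symmetry group. They work out two kinds of supersets, central slices of Hamming balls and heaps, but their orbit formula [1, Theorem 4] applies to every group. A natural way to sharpen their bound is therefore to look for further symmetric sets. The looseness of combinatorial bounds has been measured for particular families, such as threshold rules [5], but we know of no earlier result on what can be gained in this way.

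In this note we find the largest possible gain up to a constant factor. Let the number $L$ of objects be large, let the train and test samples have comparable sizes, and let the threshold of overfitting be at least $L^{-1/2}$. Allow all supersets whose orbit formula has at most $L^d$ terms, where $1\le d\le L^{1/3-\alpha}$ for a fixed $\alpha>0$. We prove that, *for every set of classifiers*, central slices alone reproduce the resulting bound within a factor 2 at a threshold $O(\sqrt d)$ times larger (Theorem 1). We then construct explicit sets on which a gain of order $\sqrt d$ is achieved (Theorem 8).

The main step is a geometric theorem on permutation groups with few orbits on subsets (Theorem 3). Babai and Pyber [6] showed that such groups have large alternating composition factors. Falque and Thiéry [7] classified the closed infinite groups with polynomially many orbits, using blocks of blocks. Our counting of orbits follows these works, and the commutator construction of 3-cycles is classical. What we add is an inequality between the Hamming geometry of an orbit and its Rademacher complexity, and its consequences for covers.

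We use the notation of [1]. The instance space $\mathbb X$ has $L$ objects, and a classifier is identified with its error vector $a\in\{0,1\}^L$. We write $n(a,U)$ for its number of errors on $U\subset\mathbb X$ and $\rho$ for the Hamming distance. A *layer* consists of all vectors with a given number of errors.

The train sample $X$ is uniform on the family $[\mathbb X]^\ell$ of $\ell$-subsets, and its complement $\bar X$ has size $k=L-\ell$. For a learning algorithm $\mu\colon[\mathbb X]^\ell\to A$,

$$\delta(a,X)=\frac{n(a,\bar X)}k-\frac{n(a,X)}\ell,\qquad Q_\varepsilon(\mu)=\mathsf P[\delta(\mu X,X)\ge\varepsilon].$$

An *ERM* is any algorithm that minimises $n(a,X)$ over $A$. It is convenient to measure deviations in numbers of errors:

$$Z_a(X)=\frac{\ell k}{L}\,\delta(a,X)=\frac\ell L\,n(a,\mathbb X)-n(a,X),\qquad \Phi_B(t)=\mathsf P\Big[\max_{b\in B}Z_b\ge t\Big].$$

Each $Z_a$ has mean zero and variance at most $L/4$, and $|Z_a-Z_b|\le\rho(a,b)$.

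**Standing assumptions.** A number $\alpha\in(0,1/12]$ is fixed, $L$ is sufficiently large in terms of $\alpha$, and

$$\ell,k\ge\alpha L,\qquad 1\le d\le L^{1/3-\alpha}. \tag{1}$$

The positive constants $c,C$ depend only on $\alpha$ and may change from line to line. The symbol $\log$ denotes the binary logarithm.

**Definition 1.** *A cover $\mathcal C$ for $(A,\mu)$ consists of a partition of $A$ into nonempty clusters $A_i$ and, for each $i$, disjoint sets $X_i,X_i'\subset\mathbb X$ (protective and prohibitive) and a superset $B_i\supseteq A_i$, such that*

- *$\mu X\in A_i$ implies $X_i\subset X$ and $X_i'\subset\bar X$;*
- *all members of $B_i$ have the same number $m_i$ of errors, are correct on $X_i$, and err everywhere on $X_i'$.*

A cover gives the bound

$$Q_\varepsilon(\mu)\le W_\varepsilon(\mathcal C):=\sum_i\mathsf P\Big[X_i\subset X,\ X_i'\subset\bar X,\ \max_{b\in B_i}\delta(b,X)\ge\varepsilon\Big]. \tag{2}$$

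Put $P_i=\mathsf P[X_i\subset X,\ X_i'\subset\bar X]$. Conditionally on this event, $X\setminus X_i$ is a uniform subset of size $\ell_i=\ell-|X_i|$ of the neutral set $Y_i=\mathbb X\setminus(X_i\cup X_i')$. Let $\Phi^{(i)}$ denote the function $\Phi$ for the instance space $Y_i$ and train size $\ell_i$. The $i$-th term of (2) equals

$$P_i\,\Phi^{(i)}_{B_i}(t-\Delta_i),\qquad t=\frac{\ell k}L\varepsilon,\qquad \Delta_i=\frac{\ell m_i}L-\frac{(\ell-|X_i|)(m_i-|X_i'|)}{L-|X_i|-|X_i'|}, \tag{3}$$

where $0/0=0$. This is the term $P_iQ_{\varepsilon_i}(B_i)$ of [1], so (2) is the final bound of that paper.

**Definition 2.** *Let $\mathrm{Sym}(B)$ be the group of permutations of the objects that preserve $B$. The set $B$ has degree at most $d$ if $\mathrm{Sym}(B)$ has at most $L^d$ orbits on $[\mathbb X]^\ell$. A cover has degree at most $d$ if, for every $i$, the symmetry group of the restriction of $B_i$ to $Y_i$ has at most $L^d$ orbits on $[Y_i]^{\ell_i}$.*

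The orbit formula has one term per orbit, so the degree measures its length. The number of clusters is not restricted.

A *central slice* consists of the vectors in the layer of a classifier $a$ within distance $r$ of $a$. We allow any radius, so a whole layer is a central slice. Such a set is invariant under permutations within two parts of $\mathbb X$ and has degree at most 1. A *heap* consists of the vectors of a layer with prescribed values outside a fixed set of objects. It is invariant under permutations within three parts and has degree at most 2.

**Theorem 1 (Reduction to central slices).** *Assume (1) and let $\varepsilon\ge L^{-1/2}$. For every set $A$, every learning algorithm $\mu$ and every cover $\mathcal C$ of degree at most $d$, there is a cover $\mathcal C'$ whose supersets are central slices on their neutral sets, with centres in $A$, such that*

$$W_{C\sqrt d\,\varepsilon}(\mathcal C')\le 2\,W_\varepsilon(\mathcal C). \tag{4}$$

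Besides standard concentration inequalities, the proof uses three published results. For $B\subset\{0,1\}^L$ put $R(B)=\mathsf E\max_{b\in B}\sum_x\sigma_xb_x$, where the $\sigma_x$ are independent uniform signs.

- *Livingstone and Wagner [8].* The number of orbits of a group $G\le S_L$ on $j$-subsets is nondecreasing in $j$ for $j\le L/2$.
- *Maróti [9].* A primitive group on $q$ points that does not contain the alternating group $\mathrm{Alt}(q)$ has order less than $50q^{\sqrt q}$.
- *Talagrand's Sudakov minoration [10, Theorem 2.7].* If $B$ contains $M$ vectors at pairwise Hamming distances at least $r$, then $R(B)\ge K^{-1}\min\{\sqrt{r\ln M},\,r\}$, where $K$ is an absolute constant.

We first describe how a group with few orbits acts on most of the objects.

**Definition 3.** *An array for $G\le S_L$ is a set $\Gamma\subset\mathbb X$, arranged in a table with $u_\Gamma$ rows and at least five columns, such that every even permutation of the columns, applied identically in all rows, is the restriction to $\Gamma$ of an element of $G$.*

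Nothing is required of that element outside $\Gamma$. In particular, the actions on different arrays may be linked.

**Lemma 2.** *Assume (1), and let $G\le S_L$ have at most $L^d$ orbits on $[\mathbb X]^\ell$. Then all but at most $\sqrt{dL}$ objects can be partitioned into arrays with at most $Cd$ rows in total.*

*Proof. Step 1: discarding small orbits.* By [8], $G$ has at most $L^{2d}$ orbits on subsets of size at most $\alpha L$. For an orbit $\Omega$ of $G$ on objects, let $N_\Omega$ be the number of orbits on subsets of $\Omega$ of size at most $\alpha|\Omega|$. Taking unions of such subsets gives $\prod_\Omega N_\Omega\le L^{2d}$.

A set of objects from distinct orbits has pairwise inequivalent subsets. Since $2d\log L<\lfloor\alpha L\rfloor$, there are at most $2d\log L$ orbits $\Omega$. Hence the numbers $\lambda_\Omega=1+\log N_\Omega$ satisfy

$$\sum_\Omega\lambda_\Omega\le4d\log L. \tag{5}$$

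Discard the orbits with $|\Omega|\le\lambda_\Omega^2L^\alpha$. By (1) and (5), their total size is at most $16d^2L^\alpha\log^2L\le\sqrt{dL}$. Fix a remaining orbit and write $n=|\Omega|$, $\lambda=\lambda_\Omega$. Then

$$n>\lambda^2L^\alpha,\qquad N_\Omega<2^\lambda. \tag{6}$$

*Step 2: two systems of blocks.* Consider a $G$-invariant partition of $\Omega$ into $n_1$ blocks of size $n_2$. The multiset of sizes of the intersections of a subset with the blocks is invariant under $G$. For $n_1'\le n_1$ and $n_2'\le n_2$, the subsets that meet at most $n_1'$ blocks, each in at most $n_2'$ objects, give

$$\binom{n_1'+n_2'}{n_1'}\ge2^{\min(n_1',n_2')} \tag{7}$$

different multisets. Obtain $(n_1',n_2')$ from $(n_1,n_2)$ by multiplying the larger entry by $\alpha$ and rounding down. These subsets have size at most $\alpha n$, and $\lfloor\alpha\sqrt n\rfloor\ge\lambda$. Thus (6) and (7) imply $\min(n_1,n_2)<\lambda$.

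In a maximal chain of invariant partitions of $\Omega$, take the consecutive partitions with block sizes $u<\sqrt n\le uq$. There are $v=n/(uq)$ large blocks, each consisting of $q$ small blocks of size $u$. We have just shown that $u,v<\lambda$, so $q>L^\alpha$. By maximality, the stabiliser of a large block acts primitively on its small blocks.

*Step 3: the product $uv$ is small.* Put $q'=\lfloor\alpha q\rfloor\ge\alpha q/2$. The subsets of a large block that meet at most $q'$ small blocks give $M=\binom{q'+u}{u}$ multisets of intersection sizes, which we call types. The multiset of types over the $v$ large blocks is invariant, so

$$2^\lambda>\binom{M+v-1}{v}\ge(M/v)^v.$$

Also $M/v\ge q'u/v\ge\alpha n/(2v^2)\ge L^{\alpha/2}$. Hence $\log v\le(2/\alpha)\log(M/v)$, and

$$v\log M\le3\lambda/\alpha. \tag{8}$$

If $u\ge q'L^{-\alpha/2}$, then (7) gives

$$v\log M\ge vq'L^{-\alpha/2}\ge\frac{\alpha n}{2u}L^{-\alpha/2}>\frac\alpha2\lambda L^{\alpha/2},$$

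contradicting (8). Therefore $q'/u>L^{\alpha/2}$, and $M\ge(q'/u)^u\ge L^{\alpha u/2}$. Now (8) and (6) yield

$$uv\le\frac{6\lambda}{\alpha^2\log L},\qquad q=\frac n{uv}\ge\lambda L^\alpha,\qquad q\ge8u. \tag{9}$$

*Step 4: each large block is an array.* Let $\Gamma$ be a large block, with small blocks $E_1,\dots,E_q$. Let its stabiliser induce the group $H$ on $\Gamma$ and the primitive group $\bar H$ on these small blocks. Unions of $q'$ of them give at least $\binom q{q'}/|\bar H|\ge2^{q'}/|\bar H|$ orbits of $G$. If $\bar H$ did not contain $\mathrm{Alt}(q)$, then [9] would give $\lambda\ge\alpha q/4$, contradicting (9). So $\bar H\supseteq\mathrm{Alt}(q)$.

Choose an odd prime $p$ with $u<p\le4u$. Lift any $p$-cycle of small blocks to $H$, and raise the lift to a power divisible by $u!$ and congruent to 1 modulo $p$. The result induces the same cycle and fixes all other small blocks of $\Gamma$ pointwise.

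Since $q\ge2p$, we can take two such elements $f,g$ whose cycles share only $E_1$, with $fE_1=E_2$ and $gE_1=E_3$. Direct evaluation gives

$$\gamma_3:=fgf^{-1}g^{-1}=\prod_{x\in E_1}(x,\ fx,\ gx).$$

The same construction works for any three small blocks. So for each $j>3$ some $h_j\in H$ maps $E_3$ to $E_j$ and fixes $E_1\cup E_2$ pointwise. Then

$$\gamma_j:=h_j\gamma_3h_j^{-1}=\prod_{x\in E_1}(x,\ fx,\ h_jgx).$$

Arrange $\Gamma$ in the $u$ rows $(x,fx,gx,h_4gx,\dots,h_qgx)$, $x\in E_1$. The elements $\gamma_j$ act as the column permutations $(1,2,j)$, which generate $\mathrm{Alt}(q)$.

Thus $\Omega$ splits into arrays with $uv$ rows in total. By (5) and (9), summing over the remaining orbits gives at most $24d/\alpha^2$ rows. ∎

**Theorem 3.** *Assume (1), and let $G\le S_L$ have at most $L^d$ orbits on $[\mathbb X]^\ell$. There is a set $V\subset\{0,1\}^L$ with $|V|\le2^{Cd}$ such that every $a\in\{0,1\}^L$ satisfies*

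$$\rho(a,V)\le C\sqrt d\,\big(R(Ga)+\sqrt L\big). \tag{10}$$

*Proof.* Take the arrays of Lemma 2, with $\beta=\sum_\Gamma u_\Gamma\le Cd$ rows. Let $V$ consist of the $2^\beta$ vectors that are constant on each row and zero outside the arrays. If $a^1,\dots,a^q$ are the columns of $a$ in an array $\Gamma$, put

$$D_\Gamma=\min_{z\in\{0,1\}^{u_\Gamma}}\sum_j\rho(a^j,z),\qquad D=\sum_\Gamma D_\Gamma.$$

Then $\rho(a,V)\le D+\sqrt{dL}$, and we may assume $D>0$. We show that a ball of radius $D/16$ contains only a small part of the orbit $Ga$.

Fix $\Gamma$, and let $\rho_\Gamma$ be the Hamming distance on $\Gamma$. The average of $\rho(a^i,a^j)$ over $i\ne j$ is at least $D_\Gamma/(q-1)$, and $\lfloor q/3\rfloor\ge(q-1)/4$. Averaging over choices of $\lfloor q/3\rfloor$ disjoint ordered triples of columns $(i,j,j')$, we find one for which the sum of $\rho(a^i,a^j)$ over the triples is at least $D_\Gamma/4$. Rotate these triples independently and uniformly, and let $h\in G$ realise the resulting permutation of $\Gamma$.

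For any fixed vector $y$, a triple contributes to $\rho_\Gamma(ha,y)$ a number in $[0,3u_\Gamma]$. Each of its three positions receives $a^i$ with probability $1/3$ and $a^j$ with probability $1/3$. By the triangle inequality, the mean contribution is at least $\rho(a^i,a^j)$. Independence and the inequality $e^{-z}\le1-z/2$ on $[0,1]$ give

$$\mathsf E_h\exp\Big(-\frac{\rho_\Gamma(ha,y)}{3u_\Gamma}\Big)\le\exp\Big(-\frac{D_\Gamma}{24u_\Gamma}\Big). \tag{11}$$

Let $g$ be uniform on $G$ and independent of $h$. Then $h^{-1}g$ is also uniform, and $\rho_\Gamma(a,h^{-1}gy)=\rho_\Gamma(ha,gy)$. Hence (11) also holds with $\rho_\Gamma(a,gy)$ in place of $\rho_\Gamma(ha,y)$ and with the expectation taken over $g$.

These variables may be dependent for different arrays, so we combine them by Hölder's inequality with exponents $\beta/u_\Gamma$:

$$\mathsf E\exp\Big(-\frac{\rho(a,gy)}{3\beta}\Big)\le\prod_\Gamma\bigg(\mathsf E\exp\Big(-\frac{\rho_\Gamma(a,gy)}{3u_\Gamma}\Big)\bigg)^{u_\Gamma/\beta}\le e^{-D/(24\beta)}.$$

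By Markov's inequality, $\mathsf P[\rho(g^{-1}a,y)\le D/16]\le e^{-D/(48\beta)}$ for every $y$. A maximal subset of $Ga$ with pairwise distances greater than $D/16$ therefore has at least $e^{D/(48\beta)}$ elements. The Sudakov minoration gives $R(Ga)\ge D/(28K\sqrt\beta)$, which proves (10). ∎

It follows that a symmetric set with little overfitting consists of a few pieces of small diameter.

**Lemma 4.** *Assume (1). Let $B$ have degree at most $d$, let $\Phi_B(s)<1/2$, and let $T\ge\max(s,\sqrt L)$. Then $B$ splits into at most $2^{Cd}$ parts of diameter at most $C\sqrt d\,T$.*

*Proof.* Let $X^*$ contain each object independently with probability $\ell/L$. Obtain $X$ from $X^*$ by adding or deleting uniformly chosen objects until its size is $\ell$. The function

$$\Psi(U)=\max_{b\in B}\Big(\frac\ell L\,n(b,\mathbb X)-n(b,U)\Big)$$

changes by at most 1 when one object is added or deleted. Consequently

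$$|\Psi(X)-\Psi(X^*)|\le\big||X^*|-\ell\big|, \tag{12}$$

and both $\Psi(X^*)$ and $|X^*|$ have variance at most $L/4$. Each of them deviates from its mean by more than $\sqrt L$ with probability at most $1/4$. Since $\mathsf P[\Psi(X)<s]>1/2$, there is an outcome with $\Psi(X)<s$ and neither deviation. Hence $\mathsf E\Psi(X^*)\le s+2\sqrt L\le3T$.

We may generate $X^*$ by drawing signs $\sigma_x$ and then including $x$ with probability $\ell/L-\alpha\sigma_x$. Jensen's inequality, conditionally on the signs, gives $\alpha R(B)\le\mathsf E\Psi(X^*)\le3T$. Apply Theorem 3 to $G=\mathrm{Sym}(B)$, and group the members of $B$ by a nearest vector of $V$. ∎

We also need two facts about a single classifier.

**Lemma 5.** *Let $a$ have $m$ errors, and write $\Phi_a=\Phi_{\{a\}}$.*

*(a) If $\Phi_a(s)<1/2$ and $y\ge0$, then $\Phi_a\big(s+(y+2)\sqrt L\big)\le2e^{-2y^2}\Phi_a(s)$.*

*(b) If $\ell,k,m,L-m\ge\alpha L$ and $\sqrt L\le T\le\alpha^2L/4$, then $\Phi_a(T)\ge e^{-CT^2/L}$.*

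*Proof.* Put $\bar n=\ell m/L$, $f(j)=\mathsf P[n(a,X)=j]$ and $F(j)=\mathsf P[n(a,X)\le j]$.

(a) The hypergeometric sequence $f$ is log-concave, and so is its sequence of partial sums $F$. Put $j_0=\lfloor\bar n-s\rfloor$, $j_1=\lfloor\bar n+\sqrt L\rfloor$ and $w=\lfloor(y+2)\sqrt L\rfloor$. We may assume $F(j_0)=\Phi_a(s)>0$. Chebyshev's inequality gives $F(j_1)\ge3/4$, so $j_0<j_1$. By log-concavity and Hoeffding's inequality for sampling without replacement [11],

$$\frac{F(j_0-w)}{F(j_0)}\le\frac{F(j_1-w)}{F(j_1)}\le2\,\mathsf P\big[n(a,X)\le\bar n-y\sqrt L\big]\le2e^{-2y^2}.$$

(b) For $j=\bar n-z$ with $|z|\le\alpha^2L/2$,

$$\frac{f(j-1)}{f(j)}=\frac{\big(\frac{\ell m}L-z\big)\big(\frac{k(L-m)}L-z\big)}{\big(\frac{km}L+z+1\big)\big(\frac{\ell(L-m)}L+z+1\big)}\ge e^{-C(|z|+1)/L}.$$

By Chebyshev's inequality, some $j$ within $\sqrt L$ of $\bar n$ has $f(j)\ge1/(4\sqrt L)$. Each integer in $[\bar n-2T,\bar n-T]$ is reached from it in at most $3T$ downward steps, and there are at least $\sqrt L/2$ such integers. Thus $\Phi_a(T)\ge\frac18e^{-CT^2/L}$. The factor $1/8$ is absorbed into $C$ because $T^2\ge L$. ∎

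*Proof of Theorem 1.* Put $t=\ell k\varepsilon/L$ and $T=L\varepsilon$, so that $T\ge\sqrt L$ and $\alpha^2T\le t\le T$. We treat each cluster separately, and its subclusters inherit $X_i$ and $X_i'$. It suffices to show that the new terms at a level $t'=t+C\sqrt d\,T$ sum to at most twice the old term (3). If $P_i=0$, replace $B_i$ by its whole layer on $Y_i$. Assume now that $P_i>0$, and put $s=t-\Delta_i$.

The denominator $L-|X_i|-|X_i'|$ in (3) can be written as

$$(\ell-|X_i|)+(k-|X_i'|)\quad\text{and as}\quad(m_i-|X_i'|)+(L-m_i-|X_i|),$$

with all four brackets nonnegative. Hence $\Delta_i$ is nondecreasing in $|X_i|$ and in $|X_i'|$. Setting either size to zero gives

$$\Delta_i\ge\frac1{L^2}\max\big\{km_i|X_i|,\ \ell(L-m_i)|X_i'|\big\}\ge0. \tag{13}$$

*Case 1: $\Phi^{(i)}_{B_i}(s)\ge1/2$.* Replace $B_i$ by its whole layer on $Y_i$. The new term is at most $P_i$, which is at most twice the old one.

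*Case 2: $\Phi^{(i)}_{B_i}(s)<1/2$, and $|X_i|>\ell/2$ or $|X_i'|>k/2$.* Chebyshev's inequality forces $s>-\sqrt L$, so $\Delta_i<2T$. By (13), $\min(m_i,L-m_i)<4T/\alpha^2$. Every vector $b$ with $m_i$ errors satisfies $Z_b\le\min(m_i,L-m_i)$. So the whole layer on $Y_i$ contributes zero at level $t'$ when $C$ is large.

*Case 3: $\Phi^{(i)}_{B_i}(s)<1/2$, $|X_i|\le\ell/2$ and $|X_i'|\le k/2$.* Here $|Y_i|\ge L/2$. Assumption (1) holds on $Y_i$ with $\alpha/2$ and $2d$ in place of $\alpha$ and $d$, and $L^d\le|Y_i|^{2d}$. Also $s\le T$ by (13). Lemma 4 splits $A_i$ into at most $2^{C_1d}$ nonempty parts of diameter at most $r=C_1\sqrt d\,T$, where $C_1$ depends only on $\alpha$.

Enclose each part in the central slice $S$ of radius $r$ on $Y_i$ about one of its members $a$. Lemma 5(a) with $y=\sqrt{C_1d}$ gives

$$\Phi^{(i)}_S\big(s+r+(y+2)\sqrt L\big)\le\Phi^{(i)}_a\big(s+(y+2)\sqrt L\big)\le2e^{-2C_1d}\,\Phi^{(i)}_{B_i}(s).$$

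Since $r+(y+2)\sqrt L\le C\sqrt d\,T$, summing over the parts completes the proof. ∎

We now show that the factor $\sqrt d$ is necessary. The next lemma gives a lower bound for all symmetric covers at once.

**Lemma 6.** *Assume (1). Let $A$ contain $M$ classifiers at pairwise distances at least $r$, each with between $\alpha L$ and $(1-\alpha)L$ errors. Suppose that*

$$d\le c\ln M,\qquad \frac1{\sqrt L}\le\theta\le c\min\bigg\{\frac r{L\sqrt d},\ \sqrt{\frac{\ln M}L}\bigg\}.$$

*Then every cover of degree at most $d$ with empty protective and prohibitive sets has $W_\theta\ge1/2$.*

*Proof.* Suppose $W_\theta<1/2$, and put $T=L\theta$. Then $\sum_i\Phi_{B_i}(T)<1/2$. For small $c$, the parts given by Lemma 4 have diameter less than $r$, so each $B_i$ contains at most $2^{Cd}$ of the $M$ classifiers. Also $T\le cL\le\alpha^2L/4$. By Lemma 5(b), the sum is at least $M\,2^{-Cd}e^{-CT^2/L}$. This is at least 1 for small $c$, a contradiction. ∎

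Our examples are heaps in which the objects are glued into blocks.

**Definition 4.** *Let $u\ge2$, $q\ge1$ and $2qu\le\alpha L$. Split $\mathbb X$ into blocks $E_1,\dots,E_{2q}$ of size $u$, a set $U_1$ of size $\lfloor L/2\rfloor-qu$, and a remainder $U_0$. The block heap $A_{u,q}$ consists of the classifiers whose error set is the union of $U_1$ and exactly $q$ blocks.*

It lies in one layer, so every ERM maximises $\delta(a,X)$ over it. The cover with the single superset $A_{u,q}$ therefore gives the exact value $Q_\varepsilon(\mu)$.

**Lemma 7.** *Let $\ell,k\ge\alpha L$, and let $\mu$ be any ERM for $A_{u,q}$.*

*(a) $\mathrm{Sym}(A_{u,q})$ has at most $L\binom{2q+u}u\le L^{1+\min(u,2q)}$ orbits on $[\mathbb X]^\ell$.*

*(b) If $q\sqrt u\le\alpha^2L\varepsilon/2$, then*

$$Q_\varepsilon(\mu)\le3\exp(-\alpha^4L\varepsilon^2/8). \tag{14}$$

*(c) $A_{u,q}$ contains at least $e^{q/8}$ classifiers at pairwise distances at least $qu/2$.*

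*(d) In every cover for $(A_{u,q},\mu)$, all protective and prohibitive sets are empty.*

*Proof.* (a) The orbit of $X$ is determined by $|X\cap U_1|$ and the multiset of the numbers $|X\cap E_j|$.

(b) Use $X^*$ and $\Psi$ from the proof of Lemma 4, and put $t=\ell k\varepsilon/L\ge\alpha^2L\varepsilon$. Then

$$\mathsf E\Psi(X^*)\le\sum_{j=1}^{2q}\mathsf E\Big|\frac{\ell u}L-|X^*\cap E_j|\Big|\le q\sqrt u\le t/2.$$

By (12) and the bounded differences inequality,

$$\mathsf P[\Psi(X)\ge t]\le\mathsf P[\Psi(X^*)\ge3t/4]+\mathsf P\big[\big||X^*|-\ell\big|\ge t/4\big]\le3e^{-t^2/(8L)}.$$

(c) A ball of radius $q/4$ contains at most a fraction $e^{-q/8}$ of $\{0,1\}^q$. So there is a code with at least $e^{q/8}$ words at distances greater than $q/4$. Pair the blocks and let each word choose one block from each pair.

(d) Fix $a\in A_{u,q}$ and an object $x$. It suffices to find $X$ with $\mu X=a$ such that $x\in X$ if $a$ errs on $x$, and $x\notin X$ otherwise.

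Put the blocks on which $a$ is correct into $X$ and the other blocks into $\bar X$. If $x$ lies in a block, move it to the opposite side. Fill both samples from $U_0\cup U_1$, placing $x$ as required if it lies there. This is possible because $qu+2\le\min(\ell,k)$. Since $u\ge2$, every block on which $a$ is correct has more train objects than every block on which it errs. Hence $a$ is the unique minimiser. ∎

**Theorem 8 (Sharpness).** *Assume (1). The following statements hold for every ERM.*

*(a) Let $d\ge4$ and $CL^{-1/2}\le\varepsilon\le d^{-3/2}$. There is a block heap of degree at most $d$ that satisfies (14) and such that, for each $1\le d'\le d$, every cover of degree at most $d'$ has*

$$W_\theta\ge1/2\quad\text{at}\quad\theta=c\sqrt{d/d'}\,\varepsilon.$$

*(b) Let $C\le d\le L^{1/4}$. There is a block heap of degree at most $d$ that satisfies (14) for all $\varepsilon\ge CL^{-1/2}$ and such that every cover of degree at most $cd$ has*

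$$W_\theta\ge1/2\quad\text{at}\quad\theta=c\sqrt{d/L}.$$

*Proof.* We apply Lemma 7, and then Lemma 6 with $r=qu/2$ and $\ln M\ge q/8$. We choose $c$ small first and $C$ large afterwards. The latter choice ensures $\theta\ge L^{-1/2}$.

(a) Take $u=\lfloor d\rfloor-1\ge d/2$ and $q=\lfloor\alpha^2L\varepsilon/(2\sqrt d)\rfloor$. Then $2qu\le\alpha L$, the degree is at most $d$, and (14) holds. Since $L\ge d^3$,

$$q\ge\frac{\alpha^2L\varepsilon}{4\sqrt d}\ge\frac{\alpha^2Cd}4,$$

so $d'/\ln M$ is as small as Lemma 6 requires. Finally,

$$\frac r{L\sqrt{d'}}\ge\frac{\alpha^2}{16}\sqrt{d/d'}\,\varepsilon,\qquad \frac{\ln M}L\ge\frac{\alpha^2\varepsilon}{32\sqrt d}\ge\frac{\alpha^2}{32}\,d\varepsilon^2,$$

where the last step uses $\varepsilon\le d^{-3/2}$.

(b) Take $q=\lfloor d/4\rfloor$ and $u=\lfloor L/d^2\rfloor$. Then $2qu\le L/(2d)\le\alpha L$, the degree is at most $1+2q\le d$, and $q\sqrt u\le\sqrt L/4$ gives (14). Moreover, $\ln M\ge d/64$ and $r\ge L/(32d)$. Since $d\le L^{1/4}$, we have $r/(L\sqrt d)\ge\frac1{32}\sqrt{d/L}$. So Lemma 6 applies with degree $cd$. ∎

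Taking $d'=2$ in (a) includes all covers by central slices and heaps. Thus block heaps improve the thresholds of [1] by a factor of order $\sqrt d$, and Theorem 1 is optimal for every $d$ in (1). Part (b) shows that the whole gain can be lost when the degree is lowered by a constant factor. For $d=L^{1/4}$ it gives an explicit set with deviations of order at most $L^{-1/2}$ for which orbit formulas with $L^{cL^{1/4}}$ terms cannot certify a threshold below $cL^{-3/8}$.

The range of $d$ in Theorem 1 cannot be extended to $d\le L^{1/3}$. Indeed, take $u=q=\lfloor L^{1/3}\rfloor$. By Lemma 7, this block heap has at most $L\,2^{3q}$ orbits, so its degree is $d=O(L^{1/3}/\log L)$, and $Q_\varepsilon(\mu)<1/4$ at $\varepsilon=CL^{-1/2}$. By Lemma 6, every cover by central slices has value at least $1/2$ at $\theta=cL^{-1/3}$. This exceeds $\sqrt d\,\varepsilon$ by a factor of order $\sqrt{\log L}$.

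When the train and test sizes are comparable and $\varepsilon\ge L^{-1/2}$, orbit formulas of any fixed polynomial length therefore improve on central slices by at most a constant factor, whatever the set of classifiers. Our constants are not optimised, so gains at practical sample sizes are not excluded. The degree counts orbits, not running time, and supersets evaluated by other means are outside these results.

## Abstract

The bound of Frey and Tolstikhin embeds clusters of classifiers into symmetric sets, whose probability of overfitting is a sum over orbits of train samples. Let the number $L$ of objects be large, the train and test sizes at least $\alpha L$, and the threshold at least $L^{-1/2}$. Allow all supersets with at most $L^d$ orbits, where $1\le d\le L^{1/3-\alpha}$. We prove that, for every set of classifiers, central slices of Hamming balls reproduce the resulting bound within a factor 2 at a threshold $O(\sqrt d)$ times larger. Explicit sets show that the order $\sqrt d$ is optimal. The proof relates the Hamming geometry of the orbits of such symmetry groups to their Rademacher complexity.
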